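# On the frequency of irregular lift-and-project bases and cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basis of the cut generating linear program (CGLP) is regular if its multipliers are confined to the rows of one LP basis. We ask how many feasible irregular bases a disjunction of $h$ inequalities in $\mathbb R^n$ must have. For a set of rows that are tight at a point violating the disjunction and contain $R$ LP bases, we show that the number of feasible CGLP bases on these rows is $R^{h-1}$, up to a factor exponential in $n(h-1)$. For a generic disjunction exactly $R$ of them are regular. The proof rests on a weighted count of feasible bases that does not depend on the disjunction. In an arbitrary instance, every pair of adjacent LP bases that yield intersection cuts forces $h-2$ feasible irregular bases. Finally, if a generic disjunction excludes $r$ vertices of a simplex and each term has a vertex of its own, then at least $\binom{r+h-2}{h-1}$ facets of the disjunctive hull are cuts, and exactly $r$ of them are intersection cuts.

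**Keywords:** integer programming, lift-and-project cuts, intersection cuts, irregular bases, degeneracy

## 1 Introduction

Let a mixed integer program have the linear programming relaxation
$$P:=\{x\in\mathbb R^n:\tilde Ax\ge\tilde b\},$$
where the rows $a_i$, $i\in M$, of $\tilde A$ are nonzero and span $\mathbb R^n$. Let
$$S:=\{x\in\mathbb R^n: d^tx\le d_{t0},\ t\in T\}$$
have no feasible integer point in its interior. We put $m:=|M|$, $h:=|T|\ge2$, and
$$g_i(x):=a_ix-\tilde b_i,\qquad f_t(x):=d^tx-d_{t0},\qquad \tau:=h-1,\qquad \nu:=n\tau .$$
The lift-and-project (L&P) cuts $\ell(x):=\alpha x-\beta\ge0$ from the disjunction $\vee_{t\in T}(f_t(x)\ge0)$ come from the CGLP with constraints
$$\ell=u_0^tf_t+\sum_{i\in M}u_i^tg_i,\qquad t\in T,\tag{1}$$
where the multipliers are nonnegative and sum to 1. Integrality plays no further role below.

An *LP basis* is a set $J$ of $n$ linearly independent rows, feasible or not, and $1_J$ is its incidence vector. We call $J$ *interior* if its basic solution lies in $\operatorname{int}S$. These are the LP bases that yield a standard intersection cut (SIC) from $S$.

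A solution of (1) can cut off part of $P$ only if all $u_0^t$ are positive. A basis of the CGLP containing $\alpha,\beta$ and all $u_0^t$ has room for exactly $\nu$ of the variables $u_i^t$. We call their index set $B\subseteq M\times T$ a *cut basis* if the basis is feasible and all $u_0^t>0$. Equivalently, $|B|=\nu$, and the solutions of (1) with $u_i^t=0$ outside $B$ form a line, spanned by a nonnegative choice of multipliers with all $u_0^t>0$.

The *usage vector* $k(B)$ has components $k_i:=|\{t:(i,t)\in B\}|$. Following Balas and Kis [3], a cut basis is *regular* if it uses only the rows of one LP basis, and *irregular* otherwise. A cut is regular if it is a SIC from $S$.

For split disjunctions, L&P cuts and SIC's are equivalent [4, 1]. For general disjunctions they are not [1, 3], although $\nu$ rows always suffice to derive a facet [8]. Balas and Kis argue in section 5 of [3] that irregular bases are more frequent than regular ones. They construct nonsingular irregular basis matrices, but note that they have no simple way to guarantee feasibility. Balas and Serra [5] measured the frequency on benchmark instances. We know of no lower bound on the number of feasible irregular bases. This leads to our question: *how many irregular cut bases is an instance forced to have, whatever its numerical data?*

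Some hypothesis is needed, since a system of $n$ rows has none. We identify two sources of irregularity, degeneracy and adjacency of interior LP bases, and count what each produces. Different bases may give the same cut, so we also treat distinct cuts and facets, under further assumptions.

Several of our tools are borrowed. The tensor form of (1) is Sarkaria's device for Tverberg's theorem [15]. The invariance in Theorem 2 is an instance of the balancing principle behind mixed volumes and tropical multiplicities [11, 17]. A cut basis that uses each of its rows once resembles a Tverberg partition. Lower bounds on the number of such partitions have recently been much improved [7, 18], and mixed volumes have been used to compute them [19]. Our problem differs in that rows may be shared among terms and may have arbitrary linear dependencies, and we do not use those results.

\*

In section 2 we determine which usage vectors occur at a degenerate point (Theorem 3). Section 3 contains the main result, Theorem 5: the number of cut bases at such a point grows like the $(h-1)$-st power of the number of LP bases. Theorem 7 gives a version for distinct cuts, for random disjunctions in high dimension. Section 4 treats arbitrary instances (Theorem 8 and Corollary 9). Section 5 counts irregular facets when $P$ is a simplex, and section 6 gives a numerical example.

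## 2 Cut bases at a degenerate point

In this section and the next, $\bar x\in\operatorname{int}S$, and $K\subseteq M$ is a set of rows of rank $n$, all tight at $\bar x$. Typically $\bar x$ is a degenerate optimal vertex of $P$, but it need not be feasible. Let $R(K)$ be the number of LP bases in $K$, and $F(K)$ the number of cut bases in $K\times T$.

We move the origin to $\bar x$. Then $g_i(x)=a_ix$ for $i\in K$, and $f_t(x)=\delta_t(q^tx-1)$ with $\delta_t>0$. Let $V:=\{y\in\mathbb R^T:\sum_ty_t=0\}$, and let $\varepsilon_t$ be the orthogonal projection of the $t$-th unit vector onto $V$. The only linear relation among the $\varepsilon_t$ is $\sum_t\varepsilon_t=0$. In the $\nu$-dimensional Euclidean space $V\otimes\mathbb R^n$ define
$$v_{it}:=\varepsilon_t\otimes a_i,\qquad q:=-\sum_{t\in T}\varepsilon_t\otimes q^t .$$
Note that
$$\sum_{t\in T}v_{it}=0,\qquad i\in K.\tag{2}$$

For $B\subseteq K\times T$ write $v_B$ for the family $(v_{it})_{(i,t)\in B}$. We call $B$ *$y$-feasible* if $v_B$ is a basis of $V\otimes\mathbb R^n$ and $y\in\operatorname{cone}v_B$. A point $y$ is *generic* if it lies on no hyperplane spanned by vectors $v_{it}$. The point $q$ is generic for almost all choices of the $q^t$.

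**Proposition 1.** *A set $B\subseteq K\times T$ is a cut basis if and only if it is $q$-feasible.*

*Proof.* The constant terms of (1) give $u_0^t=\beta/\delta_t$. The linear terms say that the vectors $\beta q^t+\sum_iu_i^ta_i$, $t\in T$, coincide, i.e. that
$$\sum_{(i,t)\in B}u_i^tv_{it}=\beta q .$$
If $v_B$ is dependent, there is a nonzero solution with $\beta=0$, so $B$ is not a cut basis. If $v_B$ is a basis, the solutions form a line parametrized by $\beta$. The solution with $\beta=1$ is nonnegative exactly when $q\in\operatorname{cone}v_B$. □

It is hard to predict whether a given basis is feasible. The next theorem shows that a weighted count of the feasible bases does not depend on the disjunction. For an integer vector $k$ let
$$W_k(y):=\sum\{|\det v_B| : B\text{ is } y\text{-feasible},\ k(B)=k\}.$$

**Theorem 2.** *The function $W_k$ takes the same value at all generic points, and at least this value at all other points.*

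*Proof.* Join two generic points by a path that crosses the hyperplanes spanned by the $v_{it}$ transversally and one at a time, and avoids every subspace spanned by $\nu-2$ of these vectors. Suppose it crosses the hyperplane $H$ at $z$.

A set $B$ changes its status at $z$ only if $z$ lies in the relative interior of a facet $\operatorname{cone}v_{B'}$ of $\operatorname{cone}v_B$. This $B'\subset B$ is unique, and $v_{B'}$ spans $H$. Group the sets $B$ with $k(B)=k$ according to $B'$.

Given $B'$, the vector $k-k(B')$ is a unit vector, say the $i$-th. The group thus consists of the sets $B'\cup\{(i,t)\}$ with $v_{it}\notin H$. Near $z$, such a set is feasible on the side of $H$ that contains $v_{it}$. By (2),
$$\sum_{t\in T}\det(v_{B'},v_{it})=0 .$$
The sign of each nonzero term indicates the side of $v_{it}$. Hence the group contributes the same weight on both sides, which proves the first statement.

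Since the cones are closed and finite in number, every set that is feasible for a point close enough to $y$ is $y$-feasible. This proves the second statement. □

Let $Q(K)$ be the convex hull of the vectors $1_J$ over the LP bases $J\subseteq K$. By theorems of Edmonds [16, chapters 40 and 42], $Q(K)$ consists of the $x\ge0$ with $\sum_{i\in K}x_i=n$ and $\sum_{i\in I}x_i\le\operatorname{rank}\tilde A_I$ for all $I\subseteq K$. Moreover, every integer point of $\tau Q(K)$ is a sum of $\tau$ vectors $1_J$.

**Theorem 3.** *For every $y$, the usage vectors of the $y$-feasible sets are exactly the integer points of $\tau Q(K)$. If $y$ is generic, each vertex $\tau1_J$ is the usage vector of exactly one $y$-feasible set. In particular, if $q$ is generic, exactly $R(K)$ of the $F(K)$ cut bases are regular.*

*Proof.* The vectors $v_{it}$ with $i\in I$ span a space of dimension $\tau\operatorname{rank}\tilde A_I$. Hence $k(B)\in\tau Q(K)$ whenever $v_B$ is a basis.

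Conversely, let $k=1_{J_1}+\dots+1_{J_\tau}$, and number the terms $1,\dots,h$. Put $B_0:=\{(i,t):t\le\tau,\ i\in J_t\}$. Since $\varepsilon_1,\dots,\varepsilon_\tau$ is a basis of $V$, the family $v_{B_0}$ is a basis. Its cone contains a generic point, at which $W_k>0$. By Theorem 2, $W_k(y)>0$ for all $y$.

Finally, a feasible set that uses only the rows of $J$ omits exactly one term $t(j)$ for each $j\in J$. Write $y=\sum_{j\in J}y_j\otimes a_j$ with $y_j\in V$. The multipliers are then $y_{jt}-y_{j,t(j)}$. They are nonnegative if and only if each $t(j)$ minimizes $y_{jt}$ over $t$, and for generic $y$ the minimizer is unique. □

Thus the regular bases sit at the vertices of $\tau Q(K)$, and every other integer point carries an irregular one. For $h=2$ there are no other integer points. If any $n$ rows of $K$ are independent, Theorem 3 shows that $F(K)$ is at least the coefficient of $z^\nu$ in $(1+z+\dots+z^\tau)^{|K|}$.

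## 3 The number of cut bases

One usage vector may belong to many cut bases. To count them we use the quantity
$$E(K):=\max_{x\in Q(K)}\prod_{i\in K}x_i^{-x_i},\qquad 0^0:=1.$$
If any $n$ rows of $K$ are independent, or if $K$ can be partitioned into LP bases, the maximum is attained at the uniform vector, and $E(K)=(|K|/n)^n$.

Positive scaling of the rows and linear changes of coordinates do not affect $F(K)$. Part (a) of the next proposition is the normalization of Barthe [6] and Forster [10]. Part (b) is a special case of results of Anari, Oveis Gharan and Vinzant [2]. We include the short proofs.

**Proposition 4.** *(a) Let $x$ be in the relative interior of $Q(K)$. After a positive scaling of the rows and a linear change of coordinates, $\sum_{i\in K}a_i^{\top}a_i=I$ and $|a_i|^2=x_i$ for all $i\in K$.*

*(b) $E(K)\le R(K)\le e^nE(K)$.*

*Proof.* (a) For $\theta\in\mathbb R^K$ let $\Sigma(\theta):=\sum_ie^{\theta_i}a_i^\top a_i$. By the Cauchy–Binet formula,
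$$\log\det\Sigma(\theta)-\theta x=\log\sum_J(\det\tilde A_J)^2e^{\theta(1_J-x)} .$$
This function is coercive on the linear space parallel to $Q(K)$ and invariant under translations orthogonal to it, so it has a minimizer. There $e^{\theta_i}a_i\Sigma^{-1}a_i^\top=x_i$ for all $i$. Replace $a_i$ by $e^{\theta_i/2}a_i\Sigma^{-1/2}$.

(b) After the normalization (a), the numbers $(\det\tilde A_J)^2$ form a probability distribution on the LP bases, with $\Pr(i\in J)=x_i$. Hadamard's inequality gives $(\det\tilde A_J)^2\le\prod_{i\in J}x_i$. So the entropy of this distribution is at least $\sum_ix_i\log(1/x_i)$, and it is at most $\log R(K)$. The first inequality follows by continuity in $x$.

For the second, recall that entropy is subadditive and that $-(1-p)\log(1-p)\le p$. Hence a family $\mathcal F$ of sets satisfies
$$\log|\mathcal F|\le\sum_\omega p_\omega\log(e/p_\omega),\tag{3}$$
where $p_\omega$ is the fraction of its members that contain $\omega$. Apply (3) to the family of LP bases. □

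**Theorem 5.** *For every $S$ and every set $K$ of rows of rank $n$ tight at a point of $\operatorname{int}S$,*
$$\Big(\frac{h}{2\tau}\Big)^{\nu}E(K)^{\tau}\ \le\ F(K)\ \le\ \Big(\frac{eh}{\tau}\Big)^{\nu}E(K)^{\tau}.\tag{4}$$
*Consequently*
$$(2e)^{-\nu}R(K)^{h-1}\le F(K)\le e^{2\nu}R(K)^{h-1}.$$

*Proof.* The last statement follows from (4), Proposition 4(b) and $1\le(h/\tau)^\tau\le e$.

*Upper bound.* Apply (3) to the family of cut bases in $K\times T$. By Theorem 3, their average usage vector is $\tau x$ for some $x\in Q(K)$. By concavity, for each $i$ the right-hand side of (3) is largest when $\tau x_i$ is spread evenly over the $h$ terms. Thus
$$\log F(K)\le\sum_i\tau x_i\log\frac{eh}{\tau x_i}\le\nu\log\frac{eh}{\tau}+\tau\log E(K).$$

*Lower bound.* We bound $F(K)$ below by a weighted count, and evaluate that count by averaging over a Gaussian right-hand side.

Take $x$ in the relative interior of $Q(K)$, and normalize as in Proposition 4(a). For $\omega=(i,t)$ put
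$$\rho_\omega:=|v_\omega|^2=\frac{\tau x_i}{h},\qquad z_\omega:=\frac{v_\omega}{|v_\omega|}.$$
For generic $y$, let $W$ be the sum of $|\det z_B|$ over all $y$-feasible sets $B$. The ratio $|\det z_B|/|\det v_B|$ depends only on $k(B)$. So by Theorem 2, $W$ does not depend on $y$, and the same sum at $q$ is at least $W$. Since $|\det z_B|\le1$, we have $F(K)\ge W$.

Now integrate over $y$ with respect to the standard Gaussian measure. Substituting $y=\sum_{\omega\in B}s_\omega z_\omega$ in each cone gives
$$W=\sum_B(\det z_B)^2\,(2\pi)^{-\nu/2}\int_{s\ge0}\exp\Big(-\tfrac12\Big|\sum_{\omega\in B}s_\omega z_\omega\Big|^2\Big)ds.\tag{5}$$

The $\varepsilon_t$ satisfy $\sum_t\varepsilon_t\varepsilon_t^\top=I$ on $V$, and therefore $\sum_\omega v_\omega v_\omega^\top=I$. By Cauchy–Binet, $\Pr(B):=(\det v_B)^2$ is a probability distribution on the sets of size $\nu$. It is determinantal: the probability that $B$ contains a given set is the Gram determinant of the corresponding vectors $v_\omega$ [13]. In particular, $\Pr(\omega\in B)=\rho_\omega$, and for $\omega\ne\omega'$,
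$$\Pr(\omega,\omega'\in B)=\rho_\omega\rho_{\omega'}\big(1-\langle z_\omega,z_{\omega'}\rangle^2\big).\tag{6}$$

Let the $s_\omega$ be absolute values of standard Gaussian variables, independent of each other and of $B$. Define the sum over ordered pairs
$$C:=\sum_{\omega,\omega'\in B,\ \omega\ne\omega'}s_\omega s_{\omega'}\langle z_\omega,z_{\omega'}\rangle .$$
Then (5) becomes
$$W=2^{-\nu}\,\mathbb E\Big[e^{-C/2}\prod_{\omega\in B}\rho_\omega^{-1}\Big].\tag{7}$$

We claim that $\mathbb E\,C\le0$. The right-hand side of (6) vanishes for $\omega=\omega'$, so we may sum over all pairs. As $(\mathbb Es_\omega)^2=2/\pi$,
$$\frac\pi2\,\mathbb E\,C=\sum_{\omega,\omega'}\rho_\omega\rho_{\omega'}\big(\langle z_\omega,z_{\omega'}\rangle-\langle z_\omega,z_{\omega'}\rangle^3\big)=\Big|\sum_\omega\rho_\omega z_\omega\Big|^2-\Big|\sum_\omega\rho_\omega z_\omega^{\otimes3}\Big|^2 .$$
Since $\rho_{(i,t)}$ does not depend on $t$, (2) gives $\sum_\omega\rho_\omega z_\omega=0$. This proves the claim.

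Jensen's inequality applied to (7) now yields
$$\log W\ge-\nu\log2+\sum_\omega\rho_\omega\log\frac1{\rho_\omega}=\nu\log\frac h{2\tau}+\tau\sum_ix_i\log\frac1{x_i}.$$
Take the supremum over $x$. □

If $q$ is generic, the proportion of regular bases among the $F(K)$ cut bases is therefore at most $(2e)^\nu/R(K)^{h-2}$. If any $n$ rows of $K$ are independent, (4) reads
$$\Big(\frac{h|K|}{2\nu}\Big)^\nu\le F(K)\le\Big(\frac{eh|K|}{\nu}\Big)^\nu,$$
against $\binom{|K|}{n}$ regular bases for generic $q$.

The constant 2 in (4) is best possible. Let $K$ consist of $r$ copies of each unit vector and $r$ copies of its negative, and let $q$ be generic. The system (1) decomposes by coordinates. In each coordinate one of the $h$ terms uses no row, and every other term uses one of the $r$ rows of the appropriate sign. Hence
$$F(K)=(hr^\tau)^n=h^n2^{-\nu}E(K)^\tau,$$
and the factor $h^n=(h^{1/\tau})^\nu$ has a base tending to 1 as $h$ grows.

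The lower bounds are not confined to exactly degenerate instances.

**Corollary 6.** *If $q$ is generic, the lower bounds of Theorem 5 remain valid after any sufficiently small change of the right-hand sides $\tilde b_i$, $i\in K$.*

*Proof.* For generic $q$, all basic multipliers of each cut basis are positive. Nonsingularity and positivity persist under small changes of the data, while $E(K)$ and $R(K)$ do not involve $\tilde b$. □

Next we pass from bases to cuts. For a random disjunction in high dimension, this costs only a factor of 2 in the lower bound.

**Theorem 7.** *Suppose that $|K|>n$, that any $n$ rows of $K$ are independent, and that $2\nu h(\tau/h)^n\le1$. Choose coordinates as in Proposition 4(a) for the uniform vector $x$, and let $q^1,\dots,q^h$ be independent standard Gaussian vectors. Then the expected number of distinct cuts given by the cut bases in $K\times T$ is at least*
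$$\frac12\Big(\frac{h|K|}{2\nu}\Big)^\nu .$$
*At most $\binom{|K|}n$ of these cuts are SIC's from rows of $K$.*

*Proof.* Let $B_t$ be the set of rows that $B$ uses in term $t$. Let $\mathcal E$ be the family of sets $B$ with $v_B$ a basis and $|B_t|<n$ for all $t$.

First we show that, almost surely, distinct cut bases $B,B'\in\mathcal E$ give distinct cuts. Let $U_t$ and $U'_t$ be the spans of the rows in $B_t$ and $B'_t$. If both bases give the cut $\alpha x\ge1$, then $\alpha-q^t\in U_t\cap U_t'$ for all $t$. This confines $(q^1,\dots,q^h)\in\mathbb R^{n+\nu}$ to a subspace of dimension at most $n+\sum_t\dim(U_t\cap U'_t)$. Since $\sum_t\dim U_t=\sum_t\dim U_t'=\nu$, that subspace is proper unless $U_t=U_t'$ for all $t$. In the latter case $B_t=B'_t$, because $|B_t|<n$ and any $n$ rows are independent.

The point $q$ is standard Gaussian, and all $\rho_\omega$ equal $\rho:=\nu/(h|K|)$. The computation leading to (7), restricted to $\mathcal E$, shows that the expected number of cut bases in $\mathcal E$ is at least
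$$(2\rho)^{-\nu}\,\mathbb E\big[1_{\mathcal E}\,e^{-C/2}\big].$$
For the determinantal distribution,
$$\Pr(|B_t|=n)=\sum_J(\tau/h)^n(\det\tilde A_J)^2=(\tau/h)^n.$$
Hence $\eta:=\Pr(B\notin\mathcal E)\le1/(2\nu)$. The hypothesis excludes $\nu=1$, so $\eta\le1/4$.

The variable $C+\sum_{\omega\in B}s_\omega^2$ is a squared norm, and its expectation is at most $\nu$. Its second summand has expectation $\nu$ for every $B$. Therefore
$$\mathbb E[C\mid\mathcal E]\le\frac{\nu}{1-\eta}-\nu\le\frac23 .$$
By Jensen's inequality, $\mathbb E[1_{\mathcal E}e^{-C/2}]\ge\frac34e^{-1/3}>\frac12$. The last statement holds because each LP basis gives one SIC. □

For fixed $h$, the numerical hypothesis of Theorem 7 holds for all large $n$.

## 4 Adjacent LP bases and irregular cut bases

We now drop all assumptions on degeneracy and genericity. The rows no longer share a point, and the multipliers $u_0^t$ vary from one basis to another. For $n+1$ rows, however, taking logarithms turns the CGLP into a system of the kind studied in section 2.

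**Theorem 8.** *Let $K$ be any set of $n+1$ rows. Let $L$ be the set of $j\in K$ for which $K\setminus\{j\}$ is an interior LP basis, and suppose $r:=|L|\ge1$. For every $\kappa\in\mathbb Z_+^L$ with $\sum_j\kappa_j=\tau$, there is a cut basis with usage vector $\sum_{j\in L}\kappa_j1_{K\setminus\{j\}}$.*

*Proof.* If the functions $g_j$, $j\in K$, are linearly dependent, they all vanish at the basic solution of any LP basis in $K$, and Theorem 3 applies.

Otherwise they form a basis of the space of affine functions. Write $f_t=\sum_jc_{tj}g_j$ and $\ell=\sum_j\gamma_jg_j$. On the rows $K$, system (1) becomes
$$\gamma_j=u_0^tc_{tj}+u_j^t,\qquad j\in K,\ t\in T.\tag{8}$$
For $j\in L$ let $x^j$ be the basic solution of $K\setminus\{j\}$. Then $c_{tj}g_j(x^j)=f_t(x^j)<0$ for all $t$. So the numbers $c_{tj}$, $t\in T$, are nonzero and have a common sign $\sigma_j\in\{1,-1\}$.

We first construct positive numbers $u_0^t$ and a spanning tree $\Gamma$ on the node set $L\cup T$ with two properties:

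- each $j\in L$ has degree $\kappa_j+1$;
- for each edge $(j,t)$, the term $t$ maximizes $u_0^sc_{sj}$ over $s\in T$.

For $r=1$, take the star and $u_0^t=1/|c_{tj}|$. For $r\ge2$, choose vectors $b_j\in\mathbb R^{r-1}$, $j\in L$, whose only linear relation is $\sum_jb_j=0$, and consider the system
$$\sum_{j,t}y_{jt}\,\varepsilon_t\otimes\sigma_jb_j=-\sum_{j,t}\log|c_{tj}|\ \varepsilon_t\otimes b_j,\qquad y\ge0.\tag{9}$$
Any $r-1$ of the vectors $\sigma_jb_j$ form a basis. By Theorem 3, (9) has a feasible basis $B'$ with usage vector $\sum_j\kappa_j1_{L\setminus\{j\}}$, whose components are $\tau-\kappa_j$. Let $y$ be its basic solution, and let the edges of $\Gamma$ be the pairs $(j,t)\notin B'$. Then $j$ has degree $\kappa_j+1$, and $\Gamma$ has $r+\tau$ edges on $r+\tau+1$ nodes.

Suppose $\Gamma$ is disconnected, and let $\chi$ be the indicator function of one component. The numbers $\sigma_j(\chi_j-\chi_t)$ vanish on the edges, are not all zero, and solve the homogeneous version of (9). This contradicts the independence of the columns in $B'$. Hence $\Gamma$ is a tree.

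Equation (9) says that the vectors $(\sigma_jy_{jt}+\log|c_{tj}|)_{t\in T}$, $j\in L$, have the same projection onto $V$. So there are numbers $\xi_t$ and $\zeta_j$ with
$$\xi_t+\log|c_{tj}|+\sigma_jy_{jt}=\zeta_j .$$
With $u_0^t:=e^{\xi_t}$ we get
$$u_0^tc_{tj}=\sigma_je^{\zeta_j-\sigma_jy_{jt}}\le\sigma_je^{\zeta_j},$$
with equality on the edges of $\Gamma$. This completes the construction.

Now put $\gamma_j:=\max_tu_0^tc_{tj}$ for all $j\in K$, and attach each $j\in K\setminus L$ to $\Gamma$ as a leaf at a maximizing term. Let $B$ consist of the pairs in $K\times T$ that are not edges of the enlarged tree. Then $B$ has the required usage vector, and (8) defines nonnegative multipliers that vanish outside $B$.

In any solution supported on $B$, the equations $\gamma_j=u_0^tc_{tj}$ along $\Gamma$ determine the $u_0^t$ up to a common factor. The remaining variables are then determined as well. So $B$ is a cut basis. □

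Call two LP bases *adjacent* if they differ in one row.

**Corollary 9.** *Let an instance have $R=\varphi\binom mn$ interior LP bases, forming $\Pi$ adjacent pairs. Let $r(K)$ be the number of interior LP bases contained in $K$. Then the number of irregular cut bases is at least*
$$\sum_{|K|=n+1}\left[\binom{r(K)+h-2}{h-1}-r(K)\right]\ \ge\ (h-2)\,\Pi\ \ge\ (h-2)\,\frac{nR}2\,\big(\varphi(m-n+1)-1\big).$$

*Proof.* In Theorem 8 there are $\binom{r+h-2}{h-1}$ vectors $\kappa$, and they give different usage vectors. Unless $\kappa$ has a single nonzero component, the basis uses all $n+1$ rows of $K$. It is then irregular and determines $K$. This gives the first bound.

Each adjacent pair lies in exactly one $K$, where it supports $h-2$ vectors $\kappa$ with two nonzero components. This gives the second.

Finally, $\Pi=\sum_I\binom{r_I}2$, where $I$ runs over the sets of $n-1$ rows and $r_I$ counts the interior LP bases containing $I$. The $r_I$ have sum $nR$ and mean $\varphi(m-n+1)$. Convexity gives the third bound. □

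Thus for $h\ge3$ and $n\ge2$, irregular cut bases outnumber interior LP bases in every instance with $\varphi>2/(m-n+1)$.

For an edge of $P$ inside $\operatorname{int}S$, with nondegenerate endpoints $x^1$ and $x^2$, the multipliers can be written down directly. Order the terms by the ratio $f_t(x^1)/f_t(x^2)$. For each term $s$ other than the first and the last, take
$$u_0^t=\max\left\{\frac{f_s(x^1)}{f_t(x^1)},\ \frac{f_s(x^2)}{f_t(x^2)}\right\},\qquad t\in T.\tag{10}$$
The tree joins $s$ to both endpoints, and every other term to an endpoint attaining the maximum in (10).

We have not determined whether the lower bound of Theorem 5 holds for every set of rows all of whose LP bases are interior. Theorem 8 extends only the existence part of Theorem 3, and only to $n+1$ rows.

## 5 The frequency of irregular facets

The cuts counted so far need not define facets of $\operatorname{conv}(P\setminus\operatorname{int}S)$. We now count facets when $P$ is a simplex, as happens when a single inequality truncates an LP cone.

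The ingredients here have precedents. Kim, Tawarmalani and Richard [12] describe by means of trees the facets of a disjunction over an orthant. The binomial coefficient below is the number of vertices of a generic tropical hyperplane arrangement, or equivalently the number of simplices in a triangulation of a product of two simplices [9]. Qu and Lee [14] use such triangulations to count the facets of a different disjunctive hull. What we add is the division of the facets into regular and irregular ones.

Let $P$ be a simplex given by $n+1$ rows, with vertices $x^j$, and let $L$ index the vertices in $\operatorname{int}S$. For $u\in\mathbb R^T$, $u>0$, let $\ell_u$ be the affine function with
$$\ell_u(x^j)=\max_tu_tf_t(x^j)\quad\text{for all }j.$$
Then $\ell_u\ge u_tf_t$ on $P$ for each $t$, so $\ell_u\ge0$ is valid for the disjunction. Let $\Gamma(u)$ be the graph on $L\cup T$ that joins each $j\in L$ to the terms attaining the maximum.

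We say that a vertex $w$ is *private* to $t$ if $f_t(w)>0>f_s(w)$ for all $s\ne t$.

**Theorem 10.** *Let $r:=|L|\ge1$. Suppose that*

*(i) every term has a private vertex, and*

*(ii) $\Gamma(u)$ is a forest for every $u>0$.*

*Then at least $\binom{r+h-2}{h-1}$ facets of $\operatorname{conv}(P\setminus\operatorname{int}S)$ cut off part of $P$, and exactly $r$ of the facets that do so are regular. The bound is attained if every vertex outside $\operatorname{int}S$ is private to some term.*

Condition (ii) holds for almost all data, since a cycle in $\Gamma(u)$ forces two products of distinct numbers $f_t(x^j)$ to be equal.

*Proof.* Fix a private vertex $w^t$ for each $t$. Since $u_t=\ell_u(w^t)/f_t(w^t)$, nonproportional vectors $u$ give different cuts.

Suppose $\Gamma(u)$ is connected. We claim that $\ell_u\ge0$ defines a facet. For each edge $(j,t)$, take the point of the segment $(x^j,w^t)$ at which $f_t=0$. For each vertex $x^i\notin\operatorname{int}S$ other than the $w^t$, choose a term $t$ with $\ell_u(x^i)=u_tf_t(x^i)$ and a neighbor $j$ of $t$, and take the point of $(x^j,x^i]$ at which $f_t=0$. On each of these segments $\ell_u=u_tf_t$. So all the chosen points lie in $P\setminus\operatorname{int}S$ and satisfy $\ell_u=0$.

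Let an affine function $\ell'$ vanish at these points, and put $u_t':=\ell'(w^t)/f_t(w^t)$. Then $\ell'(x^j)=u_t'f_t(x^j)$ for each edge $(j,t)$. By connectivity, $u'=\lambda u$ for some $\lambda$. Hence $\ell'=\lambda\ell_u$ at the $w^t$ and at the $x^j$, $j\in L$, and the second group of points extends this equality to the remaining vertices. So the chosen points span the hyperplane $\ell_u=0$. As $\ell_u(w^t)>0$, the hull is full-dimensional, and the claim follows.

For each $\kappa$, the proof of Theorem 8 gives a vector $u$ such that $\Gamma(u)$ contains a spanning tree with degrees $\kappa_j+1$. By (ii), $\Gamma(u)$ equals that tree. So different vectors $\kappa$ give different facets, which proves the bound.

There are only $r$ interior LP bases, and hence at most $r$ regular cuts. If $\kappa$ is supported on a single $j$, then $u_t$ is proportional to $1/|f_t(x^j)|$, and $\ell_u\ge0$ is the SIC from $x^j$ [3, Theorem 7]. Thus exactly $r$ facets are regular.

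Now suppose every vertex outside $\operatorname{int}S$ is private, and let $\ell\ge0$ define a facet that cuts off part of $P$. Each term meets $P$, so Farkas' lemma gives $u\ge0$ with $\ell\ge u_tf_t$ on $P$ for all $t$. Since $\ell$ is negative somewhere on $P$, we have $u>0$. Then $\ell$ is the sum of $\ell_u$ and a nonnegative combination of the $g_j$. As $\ell$ defines a facet and is not a multiple of any $g_j$, it follows that $\ell=\ell_u$.

If $\Gamma(u)$ were disconnected, we could multiply the $u_t$ in one component by $1\pm\epsilon$ for a small $\epsilon>0$. This would express $\ell_u$ as the average of two nonproportional valid inequalities, which is impossible for a facet. So $\Gamma(u)$ is a spanning tree.

It remains to show that the degrees of the nodes in $L$ determine $u$ up to scaling. Let $\Gamma(u)$ and $\Gamma(u')$ be spanning trees with the same such degrees. Scale so that $u'\ge u$, with equality on a nonempty set $T_1$ of terms and strict inequality elsewhere. The neighbors of $j$ in $\Gamma(u)$ are the terms minimizing $u_t|f_t(x^j)|$. If one of them is in $T_1$, then the neighbors of $j$ in $\Gamma(u')$ are exactly its neighbors in $\Gamma(u)$ that lie in $T_1$. Since the degrees agree, all neighbors of $j$ lie in $T_1$. Connectivity now gives $T_1=T$. □

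Under the hypotheses of Theorem 10, irregular facets are a strict majority of the cut facets as soon as $h\ge3$ and $r\ge4$.

## 6 Numerical Example

We illustrate the smallest such case, $h=3$ and $r=4$. Let $P$ be the 6-dimensional simplex
$$\lambda_1+\dots+\lambda_4+\mu_1+\mu_2+\mu_3=1,\qquad\lambda,\mu\ge0,$$
and require the following two quantities to be integer:
$$x_1=\tfrac14(5\lambda_1+\lambda_2+2\lambda_3+3\lambda_4)-\mu_1+\mu_2+\tfrac32\mu_3,$$
$$x_2=\tfrac14(2\lambda_1+4\lambda_2+\lambda_3+3\lambda_4)+\mu_1-\mu_2+\tfrac32\mu_3 .$$
We use the disjunction of the example in [3], given by $f_1=-x_1$, $f_2=-x_2$ and $f_3=x_1+x_2-2$.

The vertex $\mu_t=1$ is private to term $t$, and $f_t=1$ there. The vertices $\lambda_j=1$ lie in $\operatorname{int}S$, and the values of $-4(f_1,f_2,f_3)$ at them are
$$(5,2,1),\qquad(1,4,3),\qquad(2,1,5),\qquad(3,3,2).$$
Condition (ii) can be checked from the ratios of these numbers.

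By Theorem 10, exactly $\binom52=10$ facets of the disjunctive hull are cuts. They have the form
$$4(u_1\mu_1+u_2\mu_2+u_3\mu_3)\ \ge\ \pi_1\lambda_1+\pi_2\lambda_2+\pi_3\lambda_3+\pi_4\lambda_4$$
and are listed below. The irregular ones are computed from (10).

| support of $\kappa$ | $u$ | $\pi$ | type |
|---|---|---|---|
| 1 | (2, 5, 10) | (10, 2, 4, 6) | regular |
| 2 | (12, 3, 4) | (4, 12, 3, 8) | regular |
| 3 | (5, 10, 2) | (2, 5, 10, 4) | regular |
| 4 | (2, 2, 3) | (3, 2, 2, 6) | regular |
| 1, 2 | (4, 1, 2) | (2, 4, 1, 3) | irregular |
| 1, 3 | (1, 2, 4) | (4, 1, 2, 3) | irregular |
| 1, 4 | (1, 1, 2) | (2, 1, 1, 3) | irregular |
| 2, 3 | (3, 5, 1) | (1, 3, 5, 2) | irregular |
| 2, 4 | (8, 2, 3) | (3, 8, 2, 6) | irregular |
| 3, 4 | (2, 4, 3) | (3, 2, 4, 6) | irregular |

Each vertex of $P$ inside $S$ contributes one SIC, and each edge inside $S$ contributes one irregular facet. Moving the four vertices generically within $\operatorname{int}S$ changes the coefficients, but not the counts 4 and 6.
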